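# Range versus Confidence for Instance-optimality in Probability with an ℓ₁-Minimization Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi(\omega)$ be a random family of $n\times N$ matrices, and let $\bar x$ be obtained from $\Phi x$ by $\ell_1$-minimization. We ask for which $k$ one can choose the family, and a constant $C$ of any size, so that each $x\in\mathbb R^N$ satisfies

$$\|x-\bar x\|_2\le C\inf_{z\in\Sigma_k}\|x-z\|_2$$

with probability at least $1-e^{-\Lambda}$. Here $\Sigma_k$ is the set of $k$-sparse vectors. Assume $N\ge Bn$ and $1\le\Lambda\le n/B$, where $B$ is an absolute constant, and put

$$K:=\min\Big\{n,\ \frac{n\ln(n/\Lambda)}{\min\{\Lambda,\ \ln(N/n)\}}\Big\}.$$

We prove that no family works when $40K\le k\le n$, and we construct one that works when $k\le K/B$. For $B\le\ln(N/n)\le\sqrt n$ and at the confidence level obtained by DeVore, Petrova and Wojtaszczyk, their range of $k$ can therefore be enlarged by a factor of order $\ln\ln(N/n)$, at the price of a growing $C$, and by no more. The same arguments determine, up to a constant in the exponent, the least asymptotic proportion of non-faces among the $k$-sets of vertices of a centrally symmetric $n$-polytope with many vertices, for $2\le k\le n/B$.

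## 1 Introduction

In compressed sensing a signal $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ has only $n<N$ rows. The $\ell_1$-minimization decoder returns a vector

$$\bar x\in\operatorname*{argmin}_{\Phi z=y}\|z\|_1. \tag{1.1}$$

Its error is compared with $\sigma_k(x):=\inf_{z\in\Sigma_k}\|x-z\|_2$, where $\Sigma_k$ is the set of vectors with at most $k$ nonzero coordinates. Following Cohen, Dahmen and DeVore [7], we let $\Phi=\Phi(\omega)$ be random. We call the family *instance-optimal of order $k$ with constant $C$ and failure probability $e^{-\Lambda}$* if for each $x$, with probability at least $1-e^{-\Lambda}$, every minimizer (1.1) satisfies

$$\|x-\bar x\|_2\le C\sigma_k(x). \tag{1.2}$$

Write $L:=\ln(N/n)$. Wojtaszczyk [18] proved (1.2) for Gaussian matrices in the *large range* $k\le cn/L$. DeVore, Petrova and Wojtaszczyk [8] proved it for Bernoulli matrices, with a failure probability whose main term is $2ne^{-cn/L}$. They also treated general symmetric subgaussian entries.

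Several results suggest that this range cannot be enlarged. If $\ell_1$-minimization recovers *all* of $\Sigma_k$ with one matrix, then $k=O(1+n/L)$, as shown by Linial and Novik [14]. With Gaussian matrices, even a single sparse vector is lost beyond a threshold asymptotic to $n/(2L)$, see Donoho and Tanner [9]. For arbitrary matrices and decoders, Price and Woodruff [17] showed that a constant $C\ge2$ forces $k=O(n\ln C/L)$.

None of these results limits a general random family when $C$ is allowed to be large. The known restrictions on the failure probability, in [12] and in the language of polytopes in [2], say only that $\Lambda=O(n)$.

The purpose of this paper is to show that the confidence level alone imposes a limit on $k$, and to find that limit. Let $k^*$ be the largest $k\le n$ for which some family is instance-optimal of order $k$, with some constant and with failure probability $e^{-\Lambda}$. Set

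$$K:=\min\Big\{n,\ \frac{n\ln(n/\Lambda)}{\min\{\Lambda,L\}}\Big\}. \tag{1.3}$$

Theorems 3.3 and 5.4 give an absolute constant $B$ such that

$$\lfloor K/B\rfloor\le k^*\le40K,\qquad\text{whenever } N\ge Bn,\quad 1\le\Lambda\le n/B. \tag{1.4}$$

Two cases explain what this means for [8].

- If $\Lambda=n/B$ and $L\le n$, then $K$ is of order $n/L$. At this confidence the large range is optimal for every family and every $C$.
- If $\Lambda=n/L$, as in [8], and $B\le L\le\sqrt n$, then $K=n\ln L/L$. The range can be enlarged by a factor of order $\ln L$, and by no more.

In the second case our constant is $O(e^{BkL/n})$. By [17], this exponential dependence is unavoidable.

The upper bound in (1.4) follows from an inequality for sums of independent vectors in a normed space. For two summands it is the volume estimate of Barvinok and Novik [2]. The passage to many summands is modeled on the counting argument for approximate membership testers [6].

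The matching family has strongly clustered columns. Clusters of vertices were used in [2, 1] to build polytopes with many faces, and we use a hierarchy of them. The number of measurements decreases geometrically from one level to the next, as in the algorithm of [11].

The paper is organized as follows. Section 2 collects tools. Section 3 proves the lower bound on the failure probability. Section 4 constructs a space of interpolating functions, and Section 5 turns it into an instance-optimal family. Section 6 extends the lower bound to other convex decoders. Section 7 contains an application to a problem from [16] on face numbers.

## 2 Preliminary results and notation

The letters $c,C'$ denote positive absolute constants which may change from line to line. The columns of $\Phi$ are $\Phi_j$, and $v_T$ is the restriction of $v$ to a set $T$. As in [8], we use the norm

$$\|y\|_\Phi:=\min\{\|z\|_1:\ \Phi z=y\}$$

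on the range of $\Phi$. If $x\in\Sigma_k$ and $\|\Phi x\|_\Phi<\|x\|_1$, then every minimizer differs from $x$. In that case (1.2) fails for every $C$.

Besides Gaussian concentration and the Azuma–Hoeffding inequality, we need three known results.

**Kashin–Garnaev–Gluskin theorem** [10, Ch. 10]. *For $1\le m<M$ there is a subspace of $\mathbb R^M$ of codimension at most $m$ on which $\|h\|_2\le C'\sqrt{\ln(eM/m)/m}\,\|h\|_1$.*

**Gordon's theorem** [10, Th. 9.21]. *Let $\Gamma$ be an $m\times N$ standard Gaussian matrix, $g\in\mathbb R^N$ a standard Gaussian vector, and $\mathcal K$ a set of unit vectors. For $t>0$, with probability at least $1-e^{-t^2/2}$,*

$$\inf_{v\in\mathcal K}\|\Gamma v\|_2\ge\sqrt{m-1}-\mathbb E\sup_{v\in\mathcal K}\langle g,v\rangle-t.$$

**Net theorem** [3]. *Draw $N>n$ independent points from a distribution on $\mathbb R^n$, and let $pN\ge8$. The probability that they all miss some half-space of measure at least $p$ is at most $2(2eN/(n+1))^{n+1}2^{-pN/2}$.*

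We use the first of these in a dual form.

**Lemma 2.1** *Let $1\le s\le M$ and $0<\eta\le1$. There is a subspace $U\subset\mathbb R^M$ with $\dim U\le C's\eta^{-2}\ln(eM/s)$ and the following property. Whenever $\#T\le s$ and $v\in\mathbb R^T$, some $u\in U$ satisfies $u_T=v$ and $\|u_{T^c}\|_\infty\le\eta\|v\|_\infty$.*

**Proof:** There is a subspace $V$ of the stated codimension, possibly $\{0\}$, on which $\sqrt s\|h\|_2\le\frac\eta2\|h\|_1$. Hence $\|h_T\|_1\le\eta\|h_{T^c}\|_1$ on $V$. The functional $h_{T^c}\mapsto-\langle v,h_T\rangle$, $h\in V$, is thus well defined, with norm at most $\eta\|v\|_\infty$ relative to $\ell_1$. Let $u_{T^c}$ represent a Hahn–Banach extension, and put $u_T=v$. Then $u\in U:=V^\perp$. □

The next lemma uses Maurey's martingale argument for permutations [15].

**Lemma 2.2** *Let $\Phi$ be a fixed matrix with $\|y\|_\Phi\le R\|y\|_2$ for all $y$, and let $\Pi$ be a uniformly random signed permutation matrix. For $w\in\mathbb R^N$ and $t>0$,*

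$$\Pr\Big(\|\Phi\Pi w\|_\Phi>\big(RN^{-1/2}\|\Phi\|_{HS}+t\big)\|w\|_2\Big)\le e^{-t^2/8}.$$

**Proof:** Write $\Phi\Pi w=\sum_jr_jw_j\Phi_{\pi(j)}$, with random signs $r_j$ and a random permutation $\pi$. Its squared Euclidean norm has mean $\|w\|_2^2\|\Phi\|_{HS}^2/N$. Therefore $\mathbb E\|\Phi\Pi w\|_\Phi\le RN^{-1/2}\|\Phi\|_{HS}\|w\|_2$.

Assume $|w_1|\ge|w_2|\ge\dots$, and reveal the pairs $(\pi(j),r_j)$ in order. Given the first $j-1$ pairs, the completions of two choices for the $j$-th pair correspond bijectively by exchanging the two values of $\pi(j)$. This alters the $j$-th term and at most one later term. Since $\|\Phi_i\|_\Phi\le1$, the norm changes by at most $4|w_j|$. So the $j$-th martingale difference lies in an interval of length $4|w_j|$, and the Azuma–Hoeffding inequality applies. □

## 3 A geometric obstruction for all matrices

We begin by showing that the triangle inequality for independent vectors is strict with a probability that depends only on the dimension and the number of vectors.

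**Lemma 3.1** *Let $V_1,\dots,V_q$, $q\ge2$, be independent, identically distributed, symmetric random vectors in the unit ball of a normed space of dimension at most $n$. For $0<\theta\le1$,*

$$\Pr\big(\|V_1+\dots+V_q\|<q-2+2\theta\big)\ge\Big(1+\frac{q-1}\theta\Big)^{-n/(q-1)}. \tag{3.1}$$

**Proof:** We may assume the dimension is positive. Normalize Lebesgue measure so that a ball of radius $\theta$ has volume one. Put $m:=q-1$, $S:=V_1+\dots+V_m$, and

$$f(y):=\Pr(\|y-S\|<\theta),\qquad F(y):=\Pr(\|y-V_1\|<m-1+\theta).$$

If $\|y-S\|<\theta$, then $\|y-V_i\|<m-1+\theta$ for every $i\le m$. By independence, $f\le F^m$.

Let $E$ be the event $\|S-V_q\|<m-1+2\theta$. By symmetry, $\Pr(E)$ is the left side of (3.1). The events $\|y-S\|<\theta$ and $\|y-V_q\|<m-1+\theta$ are independent, and together they imply $E$. Hence

$$f(y)F(y)\le\Pr\big(E\text{ and }\|y-S\|<\theta\big).$$

Integrating in $y$ gives

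$$\Pr(E)\ge\int fF\ge\int f^{1+1/m}.$$

Now $f$ is a probability density supported in a ball of radius $m+\theta$, whose volume is at most $(1+m/\theta)^n$. By Hölder's inequality, the last integral is at least $(1+m/\theta)^{-n/m}$. □

We apply the lemma to averages of groups of columns. The grouping lets us discard the cancellations caused by choosing the same column twice.

**Theorem 3.2** *Let $2\le q\le k\le n$ be integers with $kL\ge20n\ln(2q)$. For every random family of $n\times N$ matrices there is an $x\in\Sigma_k$ such that*

$$\Pr\big(\|\Phi x\|_\Phi<\|x\|_1\big)\ge\exp\Big(-\frac{3n\ln(2q)}q\Big). \tag{3.2}$$

**Proof:** Put $r:=\lfloor k/q\rfloor\ge k/(2q)$. Let $\xi\in\Sigma_k$ be the sum of $qr$ independent vectors, each uniform on $\{\pm e_1,\dots,\pm e_N\}$.

First fix $\Phi$. Divide the summands into $q$ groups of size $r$, and let $V_i$ be the image under $\Phi$ of the average of the $i$-th group. Lemma 3.1, for the norm $\|\cdot\|_\Phi$ and $\theta=1/2$, gives

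$$\Pr\big(\|\Phi\xi\|_\Phi<qr-r\big)\ge p:=(2q)^{-2n/q}. \tag{3.3}$$

Let $Z$ count the summands whose coordinate was used by an earlier summand. Then $\|\xi\|_1\ge qr-2Z$. With $s:=\lfloor r/2\rfloor+1$, we obtain

$$\Pr(\|\xi\|_1<qr-r)\le\Pr(Z\ge s)\le\binom{qr}{s}\Big(\frac kN\Big)^s\le\big(2eq\,e^{-L}\big)^s.$$

Since $L\ge20\ln(2q)$, we have $\ln(2eq)\le L/10$. Also $sL\ge kL/(4q)\ge5n\ln(2q)/q$. The last probability is therefore at most $p^2$.

Comparing with (3.3), and using $p\le1/16$, we find

$$\Pr\big(\|\Phi\xi\|_\Phi<\|\xi\|_1\big)\ge p-p^2\ge p^{3/2}.$$

This holds for each $\Phi$. After averaging over $\Phi$, some value $x$ of $\xi$ satisfies (3.2). □

The upper bound in (1.4) now follows by choosing $q$.

**Theorem 3.3** *Let $N>n$, $1\le\Lambda\le n/100$ and $40K\le k\le n$. For every random family of $n\times N$ matrices there is an $x\in\Sigma_k$ such that*

$$\Pr\big(\|\Phi x\|_\Phi<\|x\|_1\big)>e^{-\Lambda}.$$

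*Thus no family is instance-optimal of order $k$ with failure probability $e^{-\Lambda}$, whatever the constant and however ties in (1.1) are broken.*

**Proof:** Put $b:=n/\Lambda\ge100$. Since $K<n$, the hypothesis says that $k\ge40b\ln b$ and $kL\ge40n\ln b$. Take $q:=\lceil7b\ln b\rceil$. Then $q\le k$ and $2q\le b^2$, so Theorem 3.2 applies. Its exponent satisfies $3n\ln(2q)/q\le6n/(7b)<\Lambda$. □

## 4 Interpolation of signs at random points

To show that Theorem 3.3 is sharp, we need a space of dimension $O(k)$ whose functions can have peaks of prescribed signs at almost all of $k$ random points. As in the theory of super-resolution [4], we make a peak by fixing a value, cancelling a gradient and controlling a curvature.

Let $d:=12$, let $\mathcal C$ be the middle-thirds Cantor set, and give

$$\mathcal T:=\{1,\dots,2^{17}k\}\times\mathcal C^d$$

its natural uniform probability measure $\mu$. A *cell of level $l\ge0$* is obtained by fixing the first component and the first $l$ ternary digits of each of the other $d$ components. There are $M_l:=2^{17+12l}k$ such cells, all of equal measure.

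Translation and dilation by $3^l$ give coordinates $\xi_Q(t)\in[0,1]^d$ on a cell $Q$ of level $l$. Because of the gaps in $\mathcal C$,

$$\|\xi_Q(t)-\xi_Q(t')\|_2\ge3^{-r}\quad\text{if $t,t'\in Q$ lie in different cells of level }l+r. \tag{4.1}$$

Put

$$s_l:=2^{-10l}k,\qquad\eta:=\frac1{72d^2},\qquad\eta_l:=18^{-l}\eta.$$

If $s_l\ge1$, let $U_l\subset\mathbb R^{M_l}$ be given by Lemma 2.1 for $s_l$ and $\eta_l$. Otherwise let $U_l:=\{0\}$. Fix a depth $J\ge1$ and form the Euclidean space $\mathcal H:=\bigoplus_{l=0}^JU_l^{d+2}$. Since $18^2<2^{10}$,

$$\dim\mathcal H\le C'k\sum_{l\ge0}(l+1)\Big(\frac{324}{1024}\Big)^l\le A_0k, \tag{4.2}$$

where $A_0$ is an absolute constant, independent of $J$.

An element $\lambda\in\mathcal H$ assigns a vector $\lambda_Q\in\mathbb R^{d+2}$ to each cell of level at most $J$. With $\varphi(\xi):=(1,\xi,\|\xi\|_2^2)$, define

$$f_\lambda:=\sum_{l=0}^Jf_l,\qquad f_l(t):=\langle\lambda_Q,\varphi(\xi_Q(t))\rangle\quad\text{for $t$ in the cell $Q$ of level $l$}.$$

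Since $\|\varphi\|_2\le13$ on $[0,1]^d$, there is a map $\psi:\mathcal T\to\mathcal H$ with

$$f_\lambda(t)=\langle\lambda,\psi(t)\rangle,\qquad\|\psi(t)\|_2\le13\sqrt{J+1}. \tag{4.3}$$

Given at most $k$ points $t_i\in\mathcal T$, call a cell *crowded* if it contains at least two of them. Let $Z_l$ be the number of points lying in crowded cells of level $l-1$. The configuration is *regular* if $Z_l\le s_l$ for $1\le l\le J+1$.

**Lemma 4.1** *The probability that $k$ independent points with law $\mu$ are not regular is at most $\frac14\,2^{-\beta}$, where*

$$\beta:=\max\Big\{\frac{\log_2(2k)}{14},\ \frac{s_{J+1}}2\Big\}.$$

**Proof:** Fix $1\le l\le J+1$ and put $y:=\lfloor s_l/2\rfloor+1$. If $Z_l>s_l$, then at least $y$ points fall in a cell of level $l-1$ occupied by an earlier point. Hence

$$\Pr(Z_l>s_l)\le\binom ky\Big(\frac k{M_{l-1}}\Big)^y\le\Big(\frac{2ek^2}{s_lM_{l-1}}\Big)^y\le4^{-(l+1)y}\le\tfrac14\,2^{-l}\,2^{-ly}.$$

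We have $ly\ge\max\{l,s_l/2\}\ge\beta$, because $s_l\ge s_{J+1}$ and

$$\log_2(2k)=10l+\log_2(2s_l)\le10l+2s_l.$$

Summing over $l$ completes the proof. □

**Lemma 4.2** *For every regular configuration and all signs $\zeta_i$, there is a $\lambda\in\mathcal H$ with $\|\lambda\|_2\le C'2^{6J}\sqrt k$ such that $f=f_\lambda$ has these properties:*

*(i) $f(t_i)=\zeta_i$, except for at most $s_{J+1}$ indices, for which $f(t_i)=0$;*

*(ii) $|f|<1$ at all other points of $\mathcal T$;*

*(iii) $\mu\{|f|>1-9^{-J}/48\}\le2^{-12J}$.*

**Proof:** Discard the points which lie in crowded cells of level $J$. There are at most $s_{J+1}$ of them. For each remaining point $t_i$, let $Q_i$ be the largest cell containing it that is not crowded, and let $l_i\le J$ be its level. Here crowding always refers to the full configuration.

Call the crowded cells and the cells $Q_i$ *prescribed*, and all other cells *free*. The $Q_i$ are disjoint, their strict ancestors are crowded, and their strict subcells are free. At most $s_l$ cells of level $l$ are prescribed. This is clear for $l=0$, and for $l\ge1$ each prescribed cell contains a point counted by $Z_l$.

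We choose $\lambda$ at the levels $J,J-1,\dots,0$ in turn, maintaining the bounds

$$\|\lambda_Q\|_\infty\le2\ \text{ on prescribed cells},\qquad\|\lambda_Q\|_\infty\le2\eta_l\ \text{ on free cells of level }l. \tag{4.4}$$

It suffices to specify $\lambda_Q$ on prescribed cells. Lemma 2.1, applied to each of the $d+2$ components, then supplies the free values. On crowded cells we take $\lambda_Q=0$.

Consider a cell $Q_i$, with the levels $l>l_i$ already chosen. Write $\xi:=\xi_{Q_i}(t)$ and $\xi^i:=\xi_{Q_i}(t_i)$. For $l=l_i+r\le J$ with $r\ge1$, the function $f_l$ is a quadratic polynomial in $\xi$ on the cell of level $l$ containing $t_i$. Let $P_l$ be its first-order Taylor polynomial at $\xi^i$.

By (4.4), $|f_l|\le6d\eta_l$ on $Q_i$, and the partial derivatives of $P_l$ are at most $6\eta_l3^r$ in absolute value. So all coefficients of $P_l$ are bounded by $12d\eta_l3^r$. We claim that

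$$|f_l-P_l|\le18d\eta_l9^r\|\xi-\xi^i\|_2^2\quad\text{on }Q_i. \tag{4.5}$$

On the cell of level $l$ containing $t_i$, the difference is at most $2\eta_l9^r\|\xi-\xi^i\|_2^2$. Elsewhere on $Q_i$ it is at most $12d\eta_l+6\sqrt d\,\eta_l3^r\|\xi-\xi^i\|_2$, and there $3^r\|\xi-\xi^i\|_2\ge1$ by (4.1). This proves (4.5).

Let $\lambda_{Q_i}$ be the coefficient vector of

$$\zeta_i\Big(1-\frac{\|\xi-\xi^i\|_2^2}{2d}\Big)-\sum_{l_i<l\le J}P_l(\xi).$$

The first term has coefficients bounded by $1$. Since $\eta_l9^r\le2^{-l}\eta$, the sum has coefficients bounded by $12d\eta\le1$. Thus (4.4) is maintained. Summing (4.5) and using $18d\eta=1/(4d)$, we obtain on $Q_i$

$$\frac14\le1-\frac{3\|\xi-\xi^i\|_2^2}{4d}\le\zeta_if\le1-\frac{\|\xi-\xi^i\|_2^2}{4d}. \tag{4.6}$$

Outside the $Q_i$ only free cells contribute, so $|f|\le\sum_l6d\eta_l<1/2$. At a discarded point all cells of level at most $J$ are crowded, so $f=0$. This gives (i) and (ii).

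If $|f(t)|>1-9^{-J}/48$, then by (4.6) and (4.1) the point $t$ shares a cell of level $l_i+J$ with some $t_i$. These cells have total measure at most $k/M_J\le2^{-12J}$, which gives (iii). Finally, $\|\lambda\|_2^2\le4(d+2)\sum_{l\le J}M_l\le C'2^{12J}k$. □

## 5 Instance-optimality in the optimal range

Throughout this section $N\ge An$ and $1\le k\le n/A$. We set

$$a:=\max\Big\{1,\frac{kL}n\Big\},\quad J:=\lceil A_1a\rceil,\quad D:=\Big\lfloor\frac n{2A_0k}\Big\rfloor,\quad\gamma:=\frac{9^{-J}}{96},\quad\varepsilon:=2^{-11J}.$$

The absolute constant $A_1$ is chosen sufficiently large, and then $A$ is chosen sufficiently large. In particular, $D\ge n/(4A_0k)$ and $JD\ge2L$.

Take independent points $t_{j,p}$ with law $\mu$, for $j\le N$ and $p\le D$, and independent random signs $r_j$. By (4.2), we can identify $\mathcal H^D$ with a subspace of the first $\lfloor n/2\rfloor$ coordinates of $\mathbb R^n$. Define

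$$\Psi_j:=\frac{r_j}{\sqrt D}\big(\psi(t_{j,1}),\dots,\psi(t_{j,D})\big),\qquad\Phi:=\Psi+\frac\varepsilon{\sqrt n}G, \tag{5.1}$$

where $G$ is an independent $n\times N$ standard Gaussian matrix. The columns of $\Phi$ are independent, identically distributed and symmetric. Let $\Gamma$ consist of the last $\lceil n/2\rceil$ rows of $G$, so that $\ker\Phi\subset\ker\Gamma$.

We first establish a substitute for the geometric mapping property used in [18, 8]. The use of half-spaces for this purpose follows [13].

**Lemma 5.1** *For each $w\in\mathbb R^N$ and $\tau\ge1$, with probability at least $1-2e^{-n}-e^{-\tau^2n/L}$,*

$$\|\Phi w\|_\Phi\le\tau\,2^{12J}\sqrt{n/L}\,\|w\|_2.$$

**Proof:** Let $\theta$ be a unit vector and $g$ a standard normal variable. By the symmetry of $\Psi_1$, and because $L$ is large,

$$\Pr\big(\langle\theta,\Phi_1\rangle\ge\varepsilon\sqrt{L/n}\big)\ge\tfrac12\Pr(g\ge\sqrt L)\ge e^{-2L/3}.$$

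Since $Ne^{-2L/3}=ne^{L/3}$, the net theorem shows that, with probability at least $1-e^{-n}$, each of these half-spaces contains a column. Then $\|\Phi^t\theta\|_\infty\ge\varepsilon\sqrt{L/n}$ for all unit vectors $\theta$. By duality, $\|y\|_\Phi\le\varepsilon^{-1}\sqrt{n/L}\,\|y\|_2$ for all $y$.

Also $\|G\|_{HS}\le2\sqrt{nN}$ with probability at least $1-e^{-n}$. In that case (4.3) gives $N^{-1/2}\|\Phi\|_{HS}\le13\sqrt{J+1}+2$.

For an independent random signed permutation $\Pi$, the matrix $\Phi\Pi$ has the law of $\Phi$ and defines the same norm as $\Phi$. The result follows from Lemma 2.2 with $t=3\tau\sqrt{n/L}$, since $J$ is large. □

Next, we average the functions of Lemma 4.2 over the blocks. This produces an inexact dual certificate, in the spirit of [5], whose error is absorbed by the Gaussian rows.

**Lemma 5.2** *Fix a set $S$ of $k$ indices and signs $\zeta\in\{\pm1\}^S$. With probability at least $1-2^{-\beta D/2}-3e^{-n/200}$, both of the following hold:*

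$$\|v\|_2\le\max\big\{20\sqrt{L/n}\,\|v\|_1,\ 10n^{-1/2}\|\Gamma v\|_2\big\},\qquad v\in\mathbb R^N, \tag{5.2}$$

$$\|h\|_2\le40\gamma^{-1}\sqrt{L/n}\,\big(\langle\zeta,h_S\rangle+\|h_{S^c}\|_1\big),\qquad h\in\ker\Phi. \tag{5.3}$$

**Proof:** Call a block $p$ good if $(t_{j,p})_{j\in S}$ is regular, and let $D'$ be the number of good blocks. By Lemma 4.1,

$$\Pr(D'<D/2)\le2^D\big(2^{-\beta}/4\big)^{D/2}=2^{-\beta D/2}.$$

Condition on the $r_j$ and $t_{j,p}$ with $j\in S$, and assume $D'\ge D/2$. For each good block, Lemma 4.2 with the signs $r_j\zeta_j$ gives a vector $\lambda^p$ and a function $f^p$. Let $\lambda\in\mathbb R^n$ equal $\sqrt D\,\lambda^p/D'$ on the good blocks and zero elsewhere. Then $u:=\Psi^t\lambda$ has coordinates

$$u_j=\frac{r_j}{D'}\sum_{p\text{ good}}f^p(t_{j,p}).$$

Lemma 4.2 and the triangle inequality give

$$\|u\|_\infty\le1,\qquad\|u_S-\zeta\|_2\le2^{-5J}\sqrt k,\qquad\varepsilon\|\lambda\|_2\le C'2^{-5J}\sqrt k. \tag{5.4}$$

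Let $T:=\{j\notin S:\ |u_j|>1-\gamma\}$. If $j\in T$, then $|f^p(t_{j,p})|>1-2\gamma$ for at least half of the good blocks. By Lemma 4.2(iii), this has probability at most

$$2^{D'}2^{-6JD'}\le2^{-2JD}\le e^{-2L}.$$

The events $j\in T$ are independent, so

$$\Pr(\#T>n/16)\le(16e^{1-L})^{n/16}\le e^{-n/16}.$$

Now condition on all the $r_j$ and $t_{j,p}$, and assume $\#T\le n/16$. Put

$$W:=(S\cup T)^c,\qquad\rho:=\tfrac1{20}\sqrt{n/L},\qquad\mathcal K:=\{v:\ \|v\|_2\le1,\ \|v_W\|_1\le\rho\}.$$

For $v\in\mathcal K$ and a standard Gaussian vector $g$,

$$\langle g,v\rangle\le\|g_{S\cup T}\|_2+2\sqrt L\,\rho+\big\|(|g|-2\sqrt L)_+\big\|_2.$$

We have $\#(S\cup T)\le n/8$ and $\mathbb E(|g_1|-2\sqrt L)_+^2\le e^{-2L}$. Therefore

$$\mathbb E\sup_{v\in\mathcal K}\langle g,v\rangle\le\sqrt n\,\big(8^{-1/2}+\tfrac1{10}+e^{-L/2}\big)\le\tfrac12\sqrt n. \tag{5.5}$$

By Gordon's theorem with $t=\sqrt n/10$, outside an event of probability $e^{-n/200}$ every unit vector of $\mathcal K$ satisfies $\|\Gamma v\|_2\ge\sqrt n/10$. Consequently

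$$\|v\|_2\le\max\big\{\|v_W\|_1/\rho,\ 10n^{-1/2}\|\Gamma v\|_2\big\},\qquad v\in\mathbb R^N. \tag{5.6}$$

This implies (5.2). The vector $G^t\lambda$ has the law of $\|\lambda\|_2g$. So (5.5) and Gaussian concentration give, outside a further event of probability $e^{-n/8}$,

$$\sup_{v\in\mathcal K}\langle G^t\lambda,v\rangle\le\sqrt n\,\|\lambda\|_2.$$

Let $h\in\ker\Phi$. By (5.6), $h$ belongs to $(\|h_W\|_1/\rho)\,\mathcal K$. Hence

$$\begin{aligned}0&=\langle u,h\rangle+\varepsilon n^{-1/2}\langle G^t\lambda,h\rangle\\&\le\langle\zeta,h_S\rangle+\|h_{S^c}\|_1-\gamma\|h_W\|_1+\frac{\|u_S-\zeta\|_2+\varepsilon\|\lambda\|_2}\rho\,\|h_W\|_1.\end{aligned}$$

By (5.4), the fraction is at most $C'32^{-J}\sqrt a$. This is at most $\gamma/2$ when $A_1$ is large. Thus $\|h_W\|_1\le2\gamma^{-1}(\langle\zeta,h_S\rangle+\|h_{S^c}\|_1)$, and (5.6) gives (5.3). □

We combine the two lemmas as in [18, 8], by replacing the tail of $x$ with a vector that has the same measurements and a small $\ell_1$-norm.

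**Theorem 5.3** *There are absolute constants $A,c_0>0$ with the following property. Let $N\ge An$, $1\le k\le n/A$ and $a=\max\{1,kL/n\}$, and let $\Phi$ be the family (5.1). For each $x\in\mathbb R^N$ and $\tau\ge1$, every minimizer (1.1) satisfies*

$$\|x-\bar x\|_2\le\tau e^{Aa}\sigma_k(x), \tag{5.7}$$

*except on an event of probability at most*

$$\exp\Big(-c_0n\Big[\frac{\ln(2k)}k+e^{-Aa}\Big]\Big)+e^{-\tau^2n/L}. \tag{5.8}$$

**Proof:** Let $S$ index $k$ largest coordinates of $x$. Let $\zeta$ be their signs, chosen arbitrarily at zeros, and put $w:=x-x_S$. We work on the events of Lemmas 5.1 and 5.2 and on the event $\|\Gamma w\|_2\le2\sqrt n\|w\|_2$. The last one has probability at least $1-e^{-n/2}$.

Choose $z$ with $\Phi z=\Phi w$ and $\|z\|_1=\|\Phi w\|_\Phi$. Since $\Gamma z=\Gamma w$, inequality (5.2) and Lemma 5.1 give

$$\|z\|_2\le20\tau2^{12J}\|w\|_2.$$

The vector $h:=\bar x-x_S-z$ lies in $\ker\Phi$, and $\|\bar x\|_1\le\|x_S\|_1+\|z\|_1$ by minimality. Therefore

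$$\|x_S\|_1+\langle\zeta,h_S\rangle+\|h_{S^c}\|_1\le\|x_S+h\|_1\le\|x_S\|_1+2\|z\|_1.$$

By (5.3), $\|h\|_2\le80\gamma^{-1}\tau2^{12J}\|w\|_2$. Since $x-\bar x=w-z-h$ and $J\le2A_1a$, we obtain (5.7).

The excluded events have total probability at most

$$2^{-\beta D/2}+6e^{-n/200}+e^{-\tau^2n/L}.$$

Put $E:=n[\ln(2k)/k+2^{-10J}]$. Then $\beta D\ge cE$ and $E\le2n$, so the first two terms sum to at most $7e^{-cE}$, with $c$ independent of $A$. Since $E\ge A\ln2$, the factor $7$ is absorbed by halving $c$ when $A$ is large. Finally, $2^{-10J}\ge e^{-Aa}$, which gives (5.8). □

We can now prove the lower bound in (1.4).

**Theorem 5.4** *There is an absolute constant $B\ge100$ with the following property. If $N\ge Bn$, $1\le\Lambda\le n/B$ and $1\le k\le K/B$, then the family (5.1) is instance-optimal of order $k$ with failure probability $e^{-\Lambda}$ and constant*

$$C=B\,e^{BkL/n}\sqrt{1+\Lambda L/n}. \tag{5.9}$$

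**Proof:** Take $B\ge2A$ and apply Theorem 5.3 with $\tau^2=1+2\Lambda L/n$. For large $B$ the constant in (5.7) is at most (5.9). The second term of (5.8) is at most $e^{-2\Lambda}$, and $2e^{-2\Lambda}\le e^{-\Lambda}$. With $b:=n/\Lambda\ge B$, it remains to check that

$$\frac{\ln(2k)}k+e^{-Aa}\ge\frac2{c_0b}. \tag{5.10}$$

Suppose first that $\Lambda\le L$, so that $k\le b\ln b/B$. If $k\le\sqrt b$, the first term in (5.10) is at least $\ln2/\sqrt b$. If $k>\sqrt b$, it is at least $B/(2b)$.

Suppose next that $\Lambda>L$. Then $a\le1+\ln b/B$, so the second term is at least $e^{-A}/\sqrt b$.

In every case (5.10) holds once $B$ is large enough. □

## 6 Generalization to other convex decoders

The obstruction of Section 3 does not come from a lack of information, since $2k$ generic measurements determine every vector of $\Sigma_k$. One may therefore hope to avoid it by replacing the $\ell_1$-norm with another convex function. This is not possible if the function treats all coordinates and signs alike.

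**Theorem 6.1** *Assume the hypotheses of Theorem 3.3. Let $R:\mathbb R^N\to\mathbb R$ be a fixed nonconstant convex function which is invariant under signed permutations. For every random family there is an $x\in\Sigma_k$ which, with probability greater than $e^{-\Lambda}/k$, does not minimize $R$ on $\{z:\Phi z=\Phi x\}$.*

**Proof:** Let $x^0$ be the vector given by Theorem 3.3, and let $S$ be its support. After changing the signs of some columns, we may assume that $x^0$ is positive on $S$.

By symmetry, $R\ge R(0)$. If $R$ were constant on $\mathbb R^S$, it would be constant on every coordinate axis, and hence everywhere. We can therefore choose $x\in\mathbb R^S$ with positive entries such that $R(x)>R(0)$ and the restriction of $R$ to $\mathbb R^S$ is differentiable at $x$. Its gradient $\nu$ there is nonzero.

Suppose that $x$ is a minimizer for a given $\Phi$. Then some subgradient $u$ of $R$ at $x$ lies in the row space of $\Phi$, and $u_S=\nu$. Moving the entry $x_i$ to a position $j\notin S$, with the sign of $u_j$, leaves $R$ unchanged. The subgradient inequality gives $x_i(|u_j|-\nu_i)\le0$. Hence $\|u_{S^c}\|_\infty\le\min_i\nu_i$.

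Now suppose that all the cyclic shifts of $x$ within $S$ are minimizers for their own measurements. Average the corresponding subgradients and divide by the mean of $\nu$, which is positive. We obtain a vector $\bar u$ in the row space which equals $1$ on $S$ and has $\|\bar u\|_\infty\le1$. For any $z$ with $\Phi z=\Phi x^0$,

$$\|z\|_1\ge\langle\bar u,z\rangle=\langle\bar u,x^0\rangle=\|x^0\|_1.$$

By the choice of $x^0$, this conclusion fails with probability greater than $e^{-\Lambda}$. A union bound over the at most $k$ shifts completes the proof. □

When $\Lambda\ge2\ln n$, the factor $1/k$ is absorbed by applying the theorem with $\Lambda/2$. This changes $K$ by at most a constant factor.

## 7 Remarks

We close with a consequence for centrally symmetric polytopes of dimension $n$. Consider the largest possible number of $(k-1)$-faces, divided by the number of $k$-sets of vertices, as the number of vertices tends to infinity. Barvinok and Novik [2] bounded this ratio asymptotically from above by $1-2^{-n}$. Barvinok, Lee and Novik [1] bounded it from below by $1-k^2\,2^{-3n/(20k^22^k)}$. Problem 4.7 of [16] asks for the limit, or for better bounds. We find that the defect is $k^{-\Theta(n/k)}$ for $2\le k\le n/A$.

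**Corollary 7.1** *Let $2\le k\le n\le N$. A centrally symmetric $n$-polytope with $2N$ vertices has at most*

$$\big(1-k^{-n/(k-1)}\big)\frac{(2N)^k}{k!}$$

*faces of dimension $k-1$. If $k\le n/A$, some such polytope has at least $(1-k^{-cn/k})\,2^k\binom Nk$ of them.*

**Proof:** Use the polytope as a unit ball. In each $(k-1)$-face choose $k$ affinely independent vertices. They determine the face, and their sum has norm $k$. The first assertion follows from Lemma 3.1 with $q=k$, $\theta=1$ and $V_i$ uniform on the vertices.

For the second, choose $J$ with $s_{J+1}<1$ and form the matrix $\Psi$ of (5.1), without the Gaussian term. A given $k$-set $S$ has no good block with probability at most $2^{-\beta D}\le k^{-cn/k}$. Fix an outcome in which the points $t_{j,p}$ are distinct and the proportion of such sets is at most this bound.

A single point is a regular configuration. So by Lemma 4.2 the $\pm\Psi_j$ are $2N$ distinct vertices of their convex hull. If $S$ has a good block, the same lemma exposes exactly the vertices $\{\zeta_j\Psi_j:\ j\in S\}$, for every choice of signs. These vectors are linearly independent, since all sign patterns are interpolated on them. They therefore span a $(k-1)$-face. If $\Psi$ has rank below $n$, enlarge its row space to dimension $n$. This preserves all the exposing functionals. □

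Finally, we comment on the constants. The theorem of Price and Woodruff [17] gives $n\ge ck\ln(N/k)/\ln C$ for any pair that is instance-optimal with constant $C\ge2$ and a sufficiently small constant failure probability. So the factor $e^{BkL/n}$ in (5.9) is optimal apart from the value of $B$. The remaining factor $\sqrt{1+\Lambda L/n}$ is bounded at the confidence level of [8], and we do not know whether it is needed for larger $\Lambda$. Our value of $B$ is very large, so the family (5.1) shows that Theorem 3.3 is sharp but is not a practical encoder.
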